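# The Limit Law of the Monotone Maximum Likelihood Estimator for Marked Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper finds the limit distribution of the maximum likelihood estimator of a bounded intensity that is nonincreasing in time and in a real mark. The predictable exposure is assumed to converge uniformly, at a polynomial rate, to a positive Lipschitz function. At an interior point near which the intensity is $C^2$ with nonzero partial derivatives, the error has exact order $n^{-1/4}(\log n)^{-1/8}$. After normalization it converges to a universal nondegenerate law, a two-dimensional counterpart of Chernoff's distribution. As applications, we obtain the limit law of the bivariate Grenander estimator and the exact asymptotics of its Kakutani–Hellinger risk on compact sets of such points.

**Keywords:** marked point processes; critical entropy; maximum likelihood; limit distribution

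**MSC:** 60G55; 62G20; 62E20

## 1. Introduction

A main purpose of uniform exponential inequalities for point processes is to determine how fast maximum likelihood estimators converge. Van de Geer [1] proved such an inequality under a bracketing condition, and Wang, Lin, and Su [2] used generic chaining. Li and Song [3] considered partitioning entropy of order $\varepsilon^{-2}$ and applied their bound to the Kakutani–Hellinger distance. This order is critical: the entropy integral diverges logarithmically, and all scales contribute to it equally. We ask how maximum likelihood actually behaves in this case.

The basic example is an intensity that is monotone in time and in the mark, since its level sets form a class with bracketing entropy of order $\varepsilon^{-2}$. In one variable, Prakasa Rao [4] proved that the monotone maximum likelihood estimator has rate $n^{-1/3}$ and Chernoff's limit law. In two variables, the estimator was studied by Polonik [5], and Gao and Wellner [6] bounded its Hellinger error by $O_P(n^{-1/4}\log n)$. Risk bounds for the regression analogue, also with logarithmic losses, are given in [7,8]. Han and Zhang [9] obtained limit laws, at the rate $n^{-1/4}$, for a different procedure that optimizes over rectangles only. To our knowledge, no limit law has been published for the bivariate maximum likelihood estimator itself.

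We prove such a law. The rate is *faster* than $n^{-1/4}$, by the factor $(\log n)^{-1/8}$. A level curve of the estimator fits the noise at all small scales, and its gain from doing so is a concave function of its slope. This acts as a large penalty on the slope and smooths the estimator.

The closest earlier work is by Otto, Palmieri, and Wagner [10]. They studied optimal curves in a Brownian potential, found the leading order of the energy, and proved tightness of the curves. Refinements, and leading constants for related isoperimetric and matching problems, are in [11–13]. A limit law requires the random term of order one beyond the leading energy, and a proof that it does not depend on the microscopic model. Our self-improving estimates and counting of paths follow ideas of [10], and shear invariance is used as in [10,14]. Our comparison of two models adapts the strategy by which Gwynne and Miller [15] proved uniqueness of the Liouville quantum gravity metric.

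Section 2 gives the setting and the known results that we use. Section 3 states and proves the main theorem. Section 4 treats density estimation, and Section 5 concludes. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Mathematical Materials and Methods

Let $\mu_n$ be a marked point process with times $t\in[0,1]$, marks $x\in[0,1]$, and compensator
$$\nu_n(dt,dx)=nY_n(t,x)\lambda(t,x)\,dt\,dx .$$
The exposure $Y_n\ge0$ is predictable and observed. The unknown $\lambda$ belongs to the set $\mathcal M$ of nonnegative functions that are nonincreasing in each variable. The estimator $\hat\lambda_n$ is any maximizer over $f\in\mathcal M$ of
$$\int\log f\,d\mu_n-n\int fY_n .$$
It exists whenever $Y_n$ is bounded above and away from zero.

A *lower layer* is a set whose indicator belongs to $\mathcal M$. We use the standard description of the level sets of isotonic estimators [5,16]: for each $\vartheta>0$, the set $\{\hat\lambda_n>\vartheta\}$ maximizes
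$$\mu_n(A)-\vartheta n\int_AY_n \tag{1}$$
over lower layers $A$.

Let $\Pi_a$ be a Poisson process of intensity $a$ on the unit square, and set $\Phi(a)=\mathsf E\sup_A(\Pi_a(A)-a|A|)$, where $A$ ranges over lower layers. The following is due to Shor [17] and Leighton and Shor [18]; see also [19]. Passing from their fixed sample sizes to a Poisson sample costs $O(\sqrt a)$.

**Theorem 1.** *For $a\ge2$, $\;c\sqrt a(\log a)^{3/4}\le\Phi(a)\le C\sqrt a(\log a)^{3/4}$.*

By superposition, thinning, and Jensen's inequality, $\Phi(a)$ is nondecreasing and $\Phi(a)/a$ is nonincreasing.

Let $B_i$ be independent two-sided standard Brownian motions, and set
$$\alpha_J=2^{-J}\,\mathsf E\max_{g_0=g_{2^J}=0}\ \sum_{0\le i<2^J}\Big(B_i(g_i)-\tfrac12(g_{i+1}-g_i)^2\Big).$$
The next result is part of Theorem 2 of [10].

**Theorem 2.** *The limit $\alpha=\lim_J\alpha_J/(J\log2)$ exists in $(0,\infty)$.*

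We need two standard facts about a Poisson process with mean number of points $v$.

- **(F1)** If adding a point changes $F$ by at most one, then $\log\mathsf Ee^{\theta(F-\mathsf EF)}\le v(e^{|\theta|}-1-|\theta|)$ [20].
- **(F2)** Over a Vapnik–Chervonenkis class, such as the triangles, the expected supremum of the absolute compensated counts is at most $C\sqrt v$ [21].

**Lemma 1.** *Let $\mu$ be a marked point process whose compensator $\nu$ has density at most $b$. Let $Q$ be an axis-parallel rectangle with $v=b|Q|\ge2$. Then, for $r>0$,*
$$\mathsf P\Big(\sup_A|(\mu-\nu)(A\cap Q)|\ge C\sqrt v(\log v)^{3/4}+\sqrt{2vr}+r\Big)\le e^{-r}.$$

*Proof.* Conditionally on the original filtration, add a Poisson process with mean measure $b\,dt\,dx-\nu$. The sum has a deterministic compensator, so it is Poisson [22]. Its compensated version has conditional expectation $\mu-\nu$. By Jensen's inequality, it suffices to bound the Laplace transform in the Poisson case. There the mean of the supremum is at most $2\Phi(v)$, by complementation and reflection, and (F1) applies. □

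## 3. Main Result and Its Proof

For integers $J,k\ge1$, consider real sequences $(g_i)_{|i|\le k2^J}$ that vanish at both ends. Let $Z_{J,k}$ be the coordinate $g_0$ of the maximizer of
$$\sum_{-k2^J\le i<k2^J}\Big(2^{-J/2}B_i(g_i)-2^{-J-1}g_i^2-2^{J-1}(g_{i+1}-g_i)^2\Big). \tag{2}$$
The maximizer is almost surely unique by Lemma 2.6 of [23].

**Theorem 3.** *As $J,k\to\infty$, $Z_{J,k}$ converges in distribution to a random variable $Z$. This variable is symmetric, has unbounded support, and has finite moments of all orders.*

*Assume the following.*

1. *$\lambda\in\mathcal M$ is bounded and is $C^2$ near $z_0\in(0,1)^2$, with $a_1=-\partial_t\lambda(z_0)>0$ and $a_2=-\partial_x\lambda(z_0)>0$.*
2. *There are $\delta_0>0$ and a deterministic Lipschitz function $Y:[0,1]^2\to(0,\infty)$ such that $\mathsf P(\sup|Y_n-Y|\le n^{-\delta_0})\to1$.*

*Then*
$$\frac{\hat\lambda_n(z_0)-\lambda(z_0)}{\sigma_n}\ \xrightarrow{d}\ Z,\qquad \sigma_n=\Big(\frac{a_1a_2\lambda(z_0)}{nY(z_0)}\Big)^{1/4}\Big(\frac{12}{\alpha\log n}\Big)^{1/8}.$$

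**Remark 1.** The boundary of a maximizer of (1) is subject only to a Lipschitz constraint, whereas (2) has a quadratic penalty on the slope. The main work is to show that the two problems have the same limit. Sections 3.1–3.3 give estimates for both, Section 3.4 compares them, and Sections 3.5–3.6 return to the estimator.

### 3.1. Two models of paths

Let $\Pi$ be a Poisson process of intensity $\rho$ in the $(s,y)$ plane, and let $\xi=\rho^{-1/2}(\Pi-\rho\,ds\,dy)$. Let $\xi^J$ be the image of $\xi$ under rounding $s$ down to the grid $2^{-J}\mathbb Z$. For a continuous function $h$ on $[a,b]$, put
$$\xi(h)=\int\mathbf 1_{\{a\le s<b\}}\big(\mathbf 1_{\{y\le h(s)\}}-\mathbf 1_{\{y\le0\}}\big)\,d\xi ,$$
and define $\xi^J(h)$ in the same way.

- In the *Lipschitz model*, paths are $\Lambda$-Lipschitz functions, and the action of $h$ is $\xi(h)$.
- In the *lattice model*, paths start and end at grid abscissae and are linear between consecutive ones. The action is $\xi^J(h)-\frac12\int h'^2$.

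Until Section 3.6, limits are taken as $\rho\to\infty$, with
$$c\le\Lambda^2/\log\rho\le C,\qquad 2^J\le(\log\Lambda)^{O(1)}. \tag{3}$$

A *pair* $(u,v)$ means two points joined by a path. Its length is $\ell=s_v-s_u$. Let $L(u,v)$ be the largest action of such a path; it is attained by upper semicontinuity. Maximizers are called *geodesics*, and the *deficit* of a path is $L$ minus its action. With $\xi[u,v]$ denoting the noise of the chord, set
$$m=\mathsf EL,\qquad N(u,v)=L(u,v)-m(u,v)-\xi[u,v].$$
Let $\varphi(\ell)$ be the value of $m$ for a horizontal pair of length $\ell$. In the lattice model $\xi^J$ replaces $\xi$, and we add a superscript $J$ when the models must be distinguished.

The law of the field $N$ is invariant under translations, which must preserve the grid in the lattice model. In that model it is also invariant under the shears $(s,y)\mapsto(s,y-ps)$. In the Lipschitz model it is invariant under
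$$(s,y)\mapsto(1-p^2/\Lambda^2)^{-1/2}(s-py/\Lambda^2,\ y-ps),$$
which preserves area and the set of paths. For $|p|\le\Lambda/2$, these symmetries carry a unit neighborhood of a segment of slope $p$ into a bounded neighborhood of a horizontal segment.

Viewing a model *at scale* $r\in2^{\mathbb Z}$ means dividing coordinates and actions by $r$. This replaces $(\rho,\Lambda,2^J)$ by $(\rho r^2,\Lambda,r2^J)$.

**Lemma 2.** *In either model, let $(u,v)$ have length $\ell\le4$ and slope $p$. Then*
$$c\ell p^2-\rho^{-1/4}\le\varphi(\ell)-m(u,v)\le C\ell p^2. \tag{4}$$
*Let $(u,w)$ and $(w,v)$ be pairs of lengths $\ell_1,\ell_2$, and let $d$ be the vertical distance from $w$ to the chord $[u,v]$. Then some point $w_0$ of that chord satisfies*
$$m(u,w)+m(w,v)\le m(u,w_0)+m(w_0,v)-\frac{cd^2}{\ell_1\wedge\ell_2}+\rho^{-1/4}. \tag{5}$$

*Proof.* In the lattice model, shearing gives $m=\varphi(\ell)-\ell p^2/2$, and we take $w_0$ on the vertical line through $w$.

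In the Lipschitz model, use the coordinates $s\pm y/\Lambda$, and write $v-u=(A,B)$ in these coordinates. Paths from $u$ to $v$ are boundaries of lower layers in a rectangle. Hence
$$m(u,v)=\varphi(\sqrt{AB})=\varphi\big(\ell\sqrt{1-p^2/\Lambda^2}\big),\qquad \varphi(\ell)=\rho^{-1/2}\Phi(\rho\Lambda\ell^2/2).$$
Theorem 1 gives $c\Lambda^2\ell-\rho^{-1/4}\le\varphi(\ell)\le C\Lambda^2\ell$. Concatenating paths shows that $\varphi$ is superadditive, which gives the lower bound in (4). The upper bound holds because $\varphi(\ell)/\ell^2$ is nonincreasing.

Write $w-u=(\beta A,\beta'B)$ and take $w_0=u+\frac12(\beta+\beta')(v-u)$. Then
$$d=\frac{\Lambda|\beta-\beta'|AB}{A+B},\qquad \ell_1\ge\frac{(\beta+\beta')AB}{2(A+B)}.$$
The argument of $\varphi$ in $m(u,w_0)$ therefore exceeds that in $m(u,w)$ by
$$\tfrac12\big(\sqrt\beta-\sqrt{\beta'}\big)^2\sqrt{AB}\ge\frac{d^2}{4\Lambda^2\ell_1}.$$
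The same holds for the second piece, and superadditivity gives (5). □

### 3.2. Regularity at every scale

Let $\mathcal Q=[0,4]\times[-4,4]$ and $X=\sup_{u,v\in\mathcal Q}|N(u,v)|$. We start with a crude bound.

**Lemma 3.** *For $q\le3\Lambda^{0.1}$ and large $\rho$, $\|X\|_q\le\Lambda^{0.6}$. In the Lipschitz model this remains true with $[0,4]\times[-8\Lambda,8\Lambda]$ in place of $\mathcal Q$.*

*Proof.* In the Lipschitz model, enclose the box in a rectangle of area $C\Lambda$ whose sides have slopes $\pm\Lambda$. Divide each side into $\Lambda^{10}$ parts. By (F1), the centered suprema over lower layers in the resulting grid rectangles have a maximum of $L^q$ norm at most $C\sqrt{\Lambda(q+\log\Lambda)}$.

Any other subrectangle differs from a grid rectangle by parts of four bands of area $C\Lambda^{-9}$. A lower layer intersected with a rectangle is a signed sum of four lower layers, so Lemma 1 bounds the contribution of the bands by $C$. The noise between the chord and the rectangle's boundary is controlled by (F1) and (F2).

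In the lattice model there are $n_0=(\log\Lambda)^{O(1)}$ columns. Let $V$ be the supremum, over columns and $y$, of the absolute column noise up to height $y$ divided by $1+|y|$. Then $\|V\|_{2q}\le Cn_0\sqrt q$. A path with maximal distance $d$ from its chord gains at most $Cn_0V(1+d)-cd^2\le C(1+n_0V)^2$ over the chord. Thus $\|X\|_q\le Cn_0^4q$. □

Put $\kappa=0.01$. Let $W$ be the least number $\ge1$ such that, for all pairs and all triangles $\mathcal T$ in the strip $[0,4]\times\mathbb R$,
$$|N(u,v)|\le WR^\kappa(\ell\vee\Lambda^{-20})^{1-\kappa}+|y_v-y_u|, \tag{6}$$
$$|\xi(\mathcal T)|^2\le WR^{2\kappa}(|\mathcal T|\vee\Lambda^{-40})^{1-\kappa}. \tag{7}$$
Here $R$ is one plus the largest absolute height of the points involved, and $\xi(\mathcal T)$ is the oriented sum of the noises of the three sides. In the lattice model the vertices have grid abscissae. Heights may be measured from any reference line of slope at most $\Lambda/4$ in absolute value.

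Suppose that a path from $u$ to $v$, with $\ell\ge\Lambda^{-20}$, has deficit at most $K$ and passes through $w$. In the notation of (5),
$$\frac{d^2}{\ell_1\wedge\ell_2}\le C\big(K+WR^{2\kappa}\ell^{1-2\kappa}+|y_v-y_u|\big). \tag{8}$$
Indeed, $L(u,w)+L(w,v)\ge L(u,w_0)+L(w_0,v)-K$. Expand each term as $m+N+\xi[\cdot,\cdot]$ and apply (5)–(7). The triangle $uwv$ contributes at most $WR^{2\kappa}\ell^{1-2\kappa}+\ell+d$, and the terms linear in $d$ are absorbed on the left. In particular, geodesics with endpoints in $\mathcal Q$ stay within height $CW^{0.51}$.

**Proposition 1.** *In either model, for $1\le q\le\Lambda^{0.1}$ and large $\rho$,*
$$\|X\|_q\le Cq^{0.99},\qquad\|W\|_q\le Cq .$$
*Moreover, $N$ is asymptotically equicontinuous in probability on the pairs in $\mathcal Q$ whose length exceeds any fixed positive number. The bounds are uniform under (3).*

*Proof.* We may assume that $q$ exceeds a large constant. Let $B$ be $q$ plus the largest value of $\|X\|_q$ at the scales between $\Lambda^{-21}$ and $4$. We first show that
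$$\|W\|_q\le CB,\qquad\|X\|_q\le CB^{0.99}. \tag{9}$$

*Step 1: the bound on $W$.* Group the pairs by the dyadic orders of $\ell$ and $R$. Those of absolute slope at most $\Lambda/2$ are covered by $(CR/\ell)^3$ parallelograms, each carried by a symmetry into $\ell\mathcal Q$. The supremum of $|N|$ over them has $L^q$ norm at most $(CR/\ell)^{3/q}\ell B$.

For steeper pairs, $|y_v-y_u|\ge\Lambda\ell/4$. Lemma 3, with exponent $3q$, then gives the same bound for $(|N|-|y_v-y_u|)_+$. It also covers the pairs shorter than $\Lambda^{-21}$. After division by the weight in (6), these bounds are summable over $\ell$ and $R$.

Each triangle of area at most $A$ and height at most $R$ lies in one of $(CR/A)^C$ regions containing on average at most $C\rho A$ points. By (F1) and (F2), the supremum of $|\xi(\mathcal T)|^2$ over these triangles has $L^q$ norm at most $CAq(CR/A)^{C/q}$. Summing over dyadic $A\ge\Lambda^{-40}$ and $R$ proves $\|W\|_q\le CB$.

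*Step 2: moving the endpoints.* Take $(CB)^{1.1}\le T\le\Lambda$ and $E=\{W\le T\}$. Then $\mathsf P(E^c)\le(CB/T)^q\le T^{-50}$. On $E$, pairs in $\mathcal Q$ shorter than $T^{-0.2}$ have $|N|\le T^{0.9}$.

For a longer pair, let $p_j$ be the slope from $u$ to the point of a geodesic at horizontal distance $2^{-j}$. By (8),
$$|p_{j+1}-p_j|^2\le C\big(T^{1.02}2^{2\kappa j}+|p_j|\big).$$
Hence $|p_{j+1}|\le(1+\kappa)|p_j|+CT^{0.51}2^{\kappa j}$, and so $|p_j|\le CT^{0.51}2^{2\kappa j}$. Let $r$ be dyadic and of order $T^{-3}$. Down to distance $r$ these slopes are at most $CT^{0.57}=o(\Lambda)$, and the same holds near $v$.

Let $(u',v')$ be another such pair within distance $r$ of $(u,v)$. Cut a geodesic from $u$ to $v$ at the abscissae $s_u+2r$ and $s_v-2r$. Join its middle part to $u'$ and $v'$ by geodesics. We estimate the old and new end pieces by (4) and (6). The chord noises differ by boundedly many triangles of area at most $CrT^{0.51}$, to which (7) applies. Doing this in both directions, with the same cutting abscissae, gives
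$$|N(u,v)-N(u',v')-a|\le CT^{-1/2}\quad\text{on }E,$$
where $a$ is deterministic. If the lattice mesh exceeds $r$, cut one grid step from each end and use $m=\varphi(\ell)-\ell p^2/2$ instead of (4).

The variables $N$ are centered and have $L^2$ norm at most $B$. Integrating over $E$ gives $|a|\le CT^{-1/2}+CB\,\mathsf P(E^c)^{1/2}$. Therefore
$$|N(u,v)-N(u',v')|\le CT^{-1/2}\quad\text{on }E. \tag{10}$$

*Step 3: concentration.* For a fixed pair, define $\tilde N$ like $N$, using only paths of height at most $CT^{0.51}$. On $E$ the difference $N-\tilde N$ is deterministic, and integration over $E$ shows that it is bounded by $C$. By (F1),
$$\mathsf P(|\tilde N|>T^{0.9}/2)\le2\exp(-cT^{1.29}).$$
Use (10) and a net of $CT^{12}$ pairs. With $t=T^{0.9}$ we obtain
$$\mathsf P(X>t)\le(CB)^qt^{-10q/9}+Ct^{14}e^{-ct^{1.4}},\qquad(CB)^{0.99}\le t\le\Lambda^{0.9}.$$
Lemma 3, with exponent $3q$, gives $\mathsf E[X^q;X>\Lambda^{0.9}]\le1$. Integrating the tail proves (9).

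*Step 4: iteration.* Let $B_i$ be $q$ plus the largest value of $\|X\|_q$ at the scales in $[\Lambda^{-21i},4^i]$. For $i\le C\log\log\Lambda$, condition (3) holds at all these scales. Thus
$$B_i\le q+CB_{i+1}^{0.99},\qquad B_i\le2\Lambda^{0.6}.$$
If $B_1/q$ exceeded a large constant, the first inequality would force $B_{i+1}\ge B_i^{1.005}$ for all these $i$, contradicting the second. So $B_1\le Cq$, and (9) and (10) give the proposition. □

### 3.3. Mean actions and sums along geodesics

From now on we assume
$$\varphi(1)/\Lambda^2\to1\quad\text{in the Lipschitz model}. \tag{11}$$

**Lemma 4.** *In the Lipschitz model,*
$$0\le\varphi(\ell)-\varphi(a)-\varphi(\ell-a)\le C\ell \tag{12}$$
*for $0<a<\ell$ and $\Lambda^{-3}\le\ell=O(1)$. In particular, (11) holds at every fixed scale. For fixed $\ell$, uniformly over bounded slopes $p$,*
$$m(u,v)=\varphi(\ell)-\ell p^2/2+o(1). \tag{13}$$

*Proof.* Let $(u,v)$ be horizontal, and let $w$ be the point of a geodesic at horizontal distance $a$ from $u$. Since $m\le\varphi$, the middle expression in (12) is at most
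$$N(u,w)+N(w,v)-N(u,v)+|\xi(uwv)|.$$
Proposition 1, at a scale comparable to $\ell$, bounds this by $C\ell$ with positive probability. This proves (12). If $\ell$ is fixed and $a=O(\Lambda^{-2})$, then $w-u\to0$. By Proposition 1 the same expression then tends to zero in probability, so $\varphi(\ell)-\varphi(\ell-a)=\varphi(a)+o(1)$.

For dyadic $r$ of order $\Lambda^{-3}$, (12) gives $\varphi(r)/r\ge\varphi(1)-C\log\Lambda$. By superadditivity,
$$\lfloor a/r\rfloor\varphi(r)\le\varphi(a)\le\varphi(1)/\lfloor1/a\rfloor .$$
Thus $\varphi(a)=\Lambda^2a+o(1)$. Taking $a=\ell(1-\sqrt{1-p^2/\Lambda^2})$ proves (13). □

Let now $J\to\infty$ subject to (3), and build both models from the same $\Pi$. Put
$$\Delta=L-L^J,\qquad e_r=(\varphi(r)-\varphi^J(r))/r .$$
A *cell* of scale $r$ consists of the pairs with abscissae $ir,(i+1)r$ and prescribed values of $\lfloor y_u/r\rfloor$ and $\lfloor y_v/r\rfloor$. The *itinerary* of a path at scale $r$ is the sequence of cells containing its consecutive pieces.

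For each fixed chord, $\xi[u,v]-\xi^J[u,v]$ has variance $O(2^{-J})$. Together with (7) and (13), this shows that, uniformly on each fixed cell,
$$\Delta-re_r=N-N^J+o_P(1). \tag{14}$$
Let $U(\mathsf c)=\sup_{\mathsf c}|\Delta/r-e_r|$. By symmetry, the bounds of Proposition 1 apply to each fixed cell with the same constants.

**Lemma 5.** *Fix a cell of scale $2^kr$. To each cell $\mathsf c$ of scale $r$ attach a variable $V(\mathsf c)\ge0$, with independence between different strips. Each conclusion below holds, with probability at least $1-2e^{-2^k}-o(1)$, for all geodesics of either model with endpoints in the fixed cell.*

*(a) If $\mathsf Ee^{V(\mathsf c)}\le2$ for each fixed $\mathsf c$ and large $\rho$, the average of $V$ along the itinerary is at most $C$.*

*(b) For every $\theta>0$ there is $\varepsilon>0$ with the following property. If $V(\mathsf c)\le U(\mathsf c)$ is determined by the points in its strip, and $\limsup\mathsf P(V(\mathsf c)>\theta)\le\varepsilon$ for every $\mathsf c$, then the average is at most $2\theta$.*

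*The constants do not depend on $k$ or $r$.*

*Proof.* We construct deterministic sets $S_i$ of itineraries with $2^i$ cells and $\log|S_i|\le2^ih_i$, starting from the fixed cell and $h_0=0$.

By (8), the cell of a geodesic determines its midpoint up to $CW$ times the scale. Here $W$ is taken for the strip of that cell, with heights measured from the line through the cell's lowest pair. Truncating $W$ at $\Lambda^{0.1}$ changes it with probability $o(1)$ and gives it a bounded exponential moment.

Chernoff's inequality and a union bound show that, except with probability $e^{-2^k-2(k-i)}+o(1)$, the average of $W$ along every member of $S_i$ is at most
$$A_i=C(1+h_i+2^{k-i}).$$
There are at most $(CA_i)^{2^i}$ integer vectors of dimension $2^i$ whose average absolute value is at most $CA_i$. Let $S_{i+1}$ consist of the corresponding refinements. Then
$$h_{i+1}\le\tfrac12h_i+\tfrac12\log(CA_i)\le\tfrac34h_i+C(1+k-i),$$
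so $h_k\le C$. A final Chernoff bound and a union bound over $S_k$ prove (a).

By (14) and Proposition 1, outside an event of probability $o(1)$, $U(\mathsf c)$ equals a variable $\bar U$ determined by its strip with $\|\bar U\|_q\le Cq^{0.99}$ for all $q$. Given $A>0$, the Cauchy–Schwarz inequality yields $\mathsf E\exp(A(V\wedge\bar U-\theta)_+)\le2$ if $\varepsilon$ is small. Apply (a) with $A=C/\theta$. □

The value of $\Delta$ on a pair is at most the sum of its values on the pieces of an $L$-geodesic. It is at least the corresponding sum for an $L^J$-geodesic. Lemma 5(a), applied to $c\bar U$, therefore gives
$$\limsup|e_r-e_{r'}|\le C\quad\text{for all fixed dyadic }r,r'. \tag{15}$$

### 3.4. The two models have the same limit

For a number $b$, possibly depending on $\rho$, let $\mathrm H(r,b,\varepsilon)$ be the statement
$$\limsup\mathsf P\Big(\sup_{\mathsf c}\Delta/r>b\Big)\le\varepsilon\quad\text{for every fixed cell }\mathsf c\text{ of scale }r.$$
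The next lemma shows that such a bound improves at a larger scale unless it is already close to the mean.

**Lemma 6.** *For each $\delta\in(0,1)$ there are $\theta>0$, $\varepsilon\in(0,\delta^2)$, and $M=2^k$ such that, if $b\ge e_r+\delta$, then $\mathrm H(r,b,\varepsilon)$ implies $\mathrm H(Mr,b-\theta/4,\varepsilon)$.*

*Proof.* Rescale so that $r=1$. Fix a pair $(u_*,v_*)$ spanning $[0,M]$, and let $\gamma$ be its highest $L$-geodesic. Call a unit piece of $\gamma$ *low* if $\Delta\le b-\delta/2$ on it. We show that low pieces can be created at a bounded cost in probability, and then that this prevents $\Delta(u_*,v_*)/M$ from being close to $b$.

*Step 1: resampling.* Consider a block $[4j,4j+4]$ and a cell $\mathsf c$ of scale $4$ in it. Translate the block to $[0,4]$. Measure heights, and the noise of paths, from the line through the lowest pair of $\mathsf c$; call this line the axis. The change of baseline shifts all actions equally.

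Let $\Pi^\circ$ be obtained from $\Pi$ by resampling the box $\mathcal B=[1,2)\times[-R,R]$. Suppose that $W\le T$ for both configurations and both models, and take $R=CT$. The constant $T$ is chosen below.

Let $u_0,v_0$ be the points of the axis at abscissae $1$ and $2$. By Cantelli's inequality, $(N-N^J)(u_0,v_0)\le\delta/8$ with probability at least some $2p_0=2p_0(\delta)>0$. Let $E_{j,\mathsf c}$ be this event for $\Pi^\circ$, with both maxima restricted to heights at most $R-1$ and the centerings unchanged. By (8), the restriction has no effect when $W\le T$. Thus, for large $T$, the event $E_{j,\mathsf c}$ has probability at least $p_0$. It depends only on the new points, so it is independent of $\Pi$.

By (14) and equicontinuity, we can choose $\eta<1/6$ so that, with probability close to one, $E_{j,\mathsf c}$ implies
$$\Delta^\circ(u,v)\le b-\delta/2\quad\text{if }s_u=1,\ s_v=2,\ |y_u|,|y_v|\le2\eta. \tag{16}$$

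Resampling raises $L(u_*,v_*)$ by at most a constant $C(T)$. To see this, take a $\Pi^\circ$-geodesic and replace the part between its first and last points in the closed box by a $\Pi$-geodesic. The loss on that part is bounded by (6) and (7). Before and after it, the path stays on one side of the box, so its action changes only by noises of rectangles. These are bounded by (7).

Suppose that $\gamma$ has cell $\mathsf c$ in this block. For $\tau<1/2$, replace its part in the block by five $\Pi^\circ$-geodesics passing through the axis at $1-\tau,1,2,2+\tau$. By (6), (7), (12), (13), and the preceding paragraph, the resulting path $\zeta$ has $\Pi^\circ$-deficit at most a constant $K=K(T)$. This constant does not depend on $\tau$.

*Step 2: forcing a low piece.* Let $I=[1-\tau,1)\cup[2,2+\tau)$ and $H=(2K+10)/(\tau\eta)$. Add to $\Pi^\circ$ Poisson points of intensity $H\sqrt\rho$ in $I\times(-\eta,0]$. Delete each point in $I\times(0,\eta]$ independently with probability $H/\sqrt\rho$. Call the result $\Pi^+$. By Theorem 1, the action of every Lipschitz path $h$ increases by
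$$H\int_I(\eta-|h(s)|)_+\,ds,$$
up to an error that is uniformly $o_P(1)$. Suppose that this error is at most one.

For small $\tau$, (8) shows that $|\zeta|\le\eta/4$ on $I$, so $\zeta$ gains at least $\frac32H\tau\eta-1$. A path with $|h|\ge\eta$ throughout one component of $I$ gains at most $H\tau\eta+1$. The difference exceeds $K$. Hence every $\Pi^+$-geodesic comes within $\eta$ of the axis in both components.

Between these two visits its $\Pi^\circ$-deficit is at most $4K+22$. Apply (8) at abscissae $1$ and $2$, where $\ell_1\wedge\ell_2\le\tau$. For small $\tau$, both heights are at most $2\eta$. If (16) holds, the piece over $[1,2]$ is therefore low.

The law of $\Pi^+$ has a density with respect to that of $\Pi$, with second moment $\exp(4H^2\tau\eta)$. With probability close to one, this density evaluated at $\Pi^+$ is at most a constant $D$.

Let $F_{j,\mathsf c}$ be the intersection of the events of probability close to one used in Steps 1 and 2. It depends only on the original and auxiliary randomness in the block. Choose $T,\eta,\tau,D$, in this order, so that $\limsup\mathsf P(F_{j,\mathsf c}^c)<\varepsilon_1$, where $C/\log(1/\varepsilon_1)\le p_0/2$. These choices depend only on $\delta$. Apply Lemma 5(a) to $\log(1/\varepsilon_1)\mathbf 1_{F^c}$. Except with probability $2e^{-M/4}+o(1)$, the event $F_{j,\mathsf c}$ fails on at most a fraction $p_0/2$ of the cells of $\gamma$.

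*Step 3: counting.* Set $\theta=p_0\delta/(64D)$. Choose $\varepsilon<\delta^2$ from Lemma 5(b) with $\theta/2$. Let $\Omega$ be the set of configurations with the following properties.

1. All geodesics of both models from $u_*$ to $v_*$ stay within $M^{1.1}$ of the chord $[u_*,v_*]$.
2. In that range, for both models and every pair spanning a block, $L-m$ differs by at most $M^{0.6}$ from the noise of $[u_*,v_*]$ over that block.
3. $|\xi[u_*,v_*]-\xi^J[u_*,v_*]|\le1$.
4. The sum of $(\Delta-b)_+$ over the unit pieces of $\gamma$ is at most $\theta M$.

For large $M$, $\limsup\mathsf P(\Omega^c)\le M^{-10}$. For the first two properties this follows from Proposition 1, (7), (8), and a union bound over cells. For the last it follows from $\mathrm H(1,b,\varepsilon)$ and Lemma 5(b).

Let $G_t=\{\Delta(u_*,v_*)\ge tM\}$ and $t'=t-M^{-1/3}$, and suppose that $t'\ge b-\theta$. By the first three properties, two configurations in $\Omega$ that differ in one block have values of $\Delta(u_*,v_*)$ within $M^{2/3}$ of each other. By the fourth, a configuration in $G_{t'}\cap\Omega$ has at most $4\theta M/\delta$ low pieces.

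Consider
$$\Sigma=\sum_{j,\mathsf c}\mathsf P\big(G_t\cap\Omega\cap\{\gamma\text{ has cell }\mathsf c\text{ in block }j\}\cap E_{j,\mathsf c}\cap F_{j,\mathsf c}\big).$$
At most $M^4$ terms are nonzero. The independence of $E_{j,\mathsf c}$ and the bound on failures of $F_{j,\mathsf c}$ give
$$\Sigma\ge\frac{p_0M}{8}\,\mathsf P(G_t)-1 .$$
On the event in a given term, either $\Pi^+\notin\Omega$, or $\Pi^+\in G_{t'}\cap\Omega$ has a low piece within $2\eta$ of the axis at abscissae $4j+1$ and $4j+2$. The axis has integer heights at these abscissae, so the piece determines $\mathsf c$. The density bound now gives
$$\Sigma\le D\,\frac{4\theta M}{\delta}\,\mathsf P(G_{t'})+1 .$$
By the choice of $\theta$,
$$\mathsf P(G_t)\le\tfrac12\mathsf P(G_{t-M^{-1/3}})+\frac{16}{p_0M}.$$
Iteration shows that $\limsup\mathsf P(G_{b-\theta/2})$ tends to zero as $M\to\infty$, uniformly in the fixed pair. By equicontinuity at scale $M$, a net whose size does not depend on $M$ now yields $\mathrm H(M,b-\theta/4,\varepsilon)$ for large $M$. □

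**Proposition 2.** *Assume (3), (11), and $J\to\infty$. For every fixed dyadic $r$, we have $e_r-e_1\to0$, and $\Delta-re_1\to0$ in probability, uniformly on each cell of scale $r$.*

*Proof.* By (15), we may pass to a subsequence along which all the differences $e_r-e_1$ converge. Fix $\delta$ and the constants of Lemma 6. By (14), $\mathrm H(r_0,e_{r_0}+C_\delta,\varepsilon)$ holds at every fixed scale $r_0$. Apply Lemma 6 repeatedly. Each application lowers the bound by $\theta/4$. By (15), within a number of steps depending only on $\delta$, we reach a scale $r_1$ at which $\mathrm H(r_1,e_{r_1}+2\delta,\varepsilon)$ holds. Choosing $r_0$ small makes $r_1$ as small as we wish.

For a fixed pair of scale $r_1$, the variable $\Delta/r_1-e_{r_1}$ has mean $o(1)$ and bounded variance. Hence its $L^1$ norm is eventually at most $C\delta$. Given $\theta'>0$, equicontinuity shows that for small $\delta$ the hypothesis of Lemma 5(b) holds at scale $r_1$ with $V=U$ and $\theta'$.

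Summing along the geodesics of each model gives $|\Delta/r-e_{r_1}|\le2\theta'$ on any fixed cell of scale $r$, with probability arbitrarily close to one. Taking means gives $\limsup|e_r-e_{r_1}|\le3\theta'$. The same holds with $1$ in place of $r$, and $\theta'$ is arbitrary. □

**Corollary 1.** *Condition (11) holds whenever $\Lambda^2\sim\frac23\alpha\log\rho$.*

*Proof.* Put $G(a)=(\Phi(a)/\sqrt{2a})^{4/3}$. Condition (11) says that $G(\rho\Lambda/2)\sim\Lambda^2$, so we must show $G(a)\sim\frac23\alpha\log a$.

Given $a$, choose $\Lambda^2=G(a)$ and $\rho=2a/\Lambda$. Then $\varphi(1)=\Lambda^2$, and Theorem 1 gives (3). For fixed $J$, Donsker's theorem and the moment bound in Lemma 3's proof give $\varphi^J(1)-2\varphi^J(1/2)\to\alpha_J-\alpha_{J-1}$. Proposition 2 holds however slowly $J$ grows, so
$$\lim_{J\to\infty}\limsup_{a\to\infty}\big|\varphi(1)-2\varphi(1/2)-(\alpha_J-\alpha_{J-1})\big|=0.$$
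Averaging over $J$ and using Theorem 2 gives $\varphi(1)-2\varphi(1/2)\to\alpha\log2$. Since $G(a/4)/G(a)=(2\varphi(1/2)/\varphi(1))^{4/3}$, we obtain $G(a)-G(a/4)\to\frac43\alpha\log2$. Summation finishes the proof. □

### 3.5. Paths in a quadratic potential

Let $\mathcal E(h)$ be the action of $h$ minus $\frac12\int h^2$. In the lattice model, replace the integral by its left Riemann sum on the grid. Call $h$ an *$\eta$-maximizer* if it maximizes $\mathcal E$ up to $\eta$ among paths with the same endpoints. In the Lipschitz model we also require $|h|\le C_0\Lambda$, for a fixed $C_0$, and compare only with paths bounded by $\Lambda^2$. Let $W_j$ be the variable $W$ for the strip $[j,j+1]$.

**Lemma 7.** *Let $h$ be a $1$-maximizer on an integer interval $[a,b]$. In the Lipschitz model, assume that all $W_j\le\Lambda$ on this interval. There is $\theta<1$ such that, for $a\le i<b$,*
$$\sup_{[i,i+1]}h^2\le C\sum_j\theta^{|i-j|}W_j^2+C\theta^{(i-a)\wedge(b-i)}\big(h(a)^2+h(b)^2\big).$$

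*Proof.* On a unit strip, (4) controls the rise of a path, (8) controls its distance from the chord, and the potential controls $\inf h^2$. With (6) and (7), this shows that any piece over $[j,j+1]$ has
$$\mathcal E\le\varphi(1)+CW_j^2-c\sup h^2 .$$
The same estimates show that a geodesic with endpoint heights at most $R$ has $\mathcal E\ge\varphi(1)-CW_j^2-CR^2$, and has height at most $C(W_j+R)$.

On an integer subinterval $I$, let $H$ be the larger absolute endpoint height of $h$. Compare $h$ with a concatenation of unit geodesics. In the lattice model, give it height zero at the interior integers. In the Lipschitz model, give it the heights $h(j)$ truncated at $\pm(H-\Lambda\operatorname{dist}(j,\partial I))_+$; boundedly many of these are nonzero. This yields
$$\sum_{[j,j+1]\subset I}\sup_{[j,j+1]}h^2\le C\sum_{[j,j+1]\subset I}W_j^2+CH^2 .$$
Let $S_l$ be the left side for $I=[i-l,i+1+l]\cap[a,b]$. Then $H^2\le S_{l+1}-S_l$, with the additional term $h(a)^2+h(b)^2$ once $I$ reaches $a$ or $b$. Rearranging gives $S_l\le\theta S_{l+1}$ plus the remaining terms, where $\theta=C/(C+1)$. Iterate. □

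**Proposition 3.** *The first assertion of Theorem 3 holds. Moreover, assume (3) and (11), and let $h$ be a random Lipschitz path on $[-\lfloor\Lambda\rfloor,\lfloor\Lambda\rfloor]$ that is an $o(1)$-maximizer with probability tending to one. Then $h(0)\to Z$ in distribution.*

*Proof. Step 1: stability in the lattice model.* Let $g^{K,\beta}$ be the highest maximizer of $\mathcal E(g)+\beta g(0)$ on $[-k,k]$ with endpoint heights $K$. Replacing two paths by their maximum and minimum at the grid points does not decrease the sum of their values of $\mathcal E$. Hence highest maximizers are nondecreasing in the endpoint heights and in $\beta$.

Let $\psi$ solve the same problem without noise. Translating each column by the value of $\psi$ there shows that $g^{K,\beta}$ has the law of $g^{0,0}+\psi$. Solving the linear difference equation gives $\psi(0)\le C(Ke^{-k/2}+\beta)$ for $K,\beta\ge0$. By monotonicity,
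$$\mathsf E\,|g^{K,\beta}(0)-g^{-K,-\beta}(0)|\le C(Ke^{-k/2}+\beta). \tag{17}$$
Comparison with the maximizers for $\pm\beta$ shows that any $\eta$-maximizer $g$ with endpoint heights in $[-K,K]$ satisfies
$$g^{-K,-\beta}(0)-\eta/\beta\le g(0)\le g^{K,\beta}(0)+\eta/\beta. \tag{18}$$

*Step 2: comparison.* By Lemma 7, the heights $h(\pm k)$ are tight, asymptotically uniformly in $k$. Fix $k$, and let $J\to\infty$ subject to (3). Let $g^*$ be a lattice maximizer on $[-k,k]$ with the endpoints of $h$. Both $h$ and $g^*$ are bounded in probability on this interval.

For dyadic $r$, join the points of $h$ with abscissae in $r\mathbb Z$ by lattice geodesics, obtaining $g$. Likewise join those of $g^*$ by Lipschitz geodesics, obtaining $h^*$. The pieces of all four paths have deficits $O_P(1)$, so (8) places them within $O_P(\sqrt r)$ of their chords. Proposition 2 gives
$$\mathcal E^J(g)+2ke_1\ \ge\ \mathcal E(h)\ \ge\ \mathcal E(h^*)\ \ge\ \mathcal E^J(g^*)+2ke_1,$$
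where each inequality holds up to $O_P(\sqrt r)+o_P(1)$.

Since $g(0)=h(0)$, we can apply (17) and (18), choosing $K$ large, then $k$ large, then $\beta$ small, and then $r$ small. It follows that $h(0)-g^{0,0}(0)$ tends to zero in probability when first $\rho\to\infty$ and then $k\to\infty$.

For fixed $J$ and $k$, Donsker's theorem and the argmax theorem [23] give $g^{0,0}(0)\to Z_{J,k}$ in distribution. As $J$ may grow arbitrarily slowly, the Prokhorov distance $d_P$ between laws satisfies
$$\lim_{k\to\infty}\limsup_{J\to\infty}\limsup_{\rho\to\infty}d_P\big(h(0),Z_{J,k}\big)=0 .$$
Thus the laws of $h(0)$ form a Cauchy family, and their limit $Z$ is determined by the $Z_{J,k}$ alone. Paths $h$ satisfying the hypotheses exist, as Section 3.6 shows.

Lemma 7 also passes to the Brownian limit. It bounds all moments of the maximizer of (2) on each unit interval, uniformly in $J$ and $k$. By (17) and (18), $Z_{J,k'}-Z_{J,k}\to0$ in probability as $k\to\infty$, uniformly in $J$ and $k'\ge k$. This proves the joint convergence of $Z_{J,k}$ and the finiteness of the moments. Symmetry is inherited from (2).

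*Step 3: unbounded support.* Add $\beta2^{-J}\sum_{|i|\le2^J}g_i$ to (2), with $\beta>0$ and $k\ge2$. As in Step 1, this shifts the law of the maximizer by a function with values in $[0,\beta]$ that is at least $c\beta$ at the origin.

Now truncate each $g_i$ at $\pm R$ in the added term. By monotonicity, the new maximizer lies between the original and the shifted ones. It equals the shifted one whenever both are bounded by $R$ for $|i|\le2^J$. For $R=R(\beta)$ large, its value at the origin therefore exceeds $c\beta$ with probability at least $1/4$.

The truncated term is a Cameron–Martin shift of the $B_i$ with squared norm at most $C\beta^2R$. Hence $\mathsf P(Z_{J,k}\ge c\beta)\ge e^{-C\beta^2R}/16$, and the same bound holds for $Z$. □

### 3.6. Proof of Theorem 3

Write $z_0=(t_0,x_0)$, $\lambda_0=\lambda(z_0)$, and $\bar\mu=\mu_n-\nu_n$. By Poisson embedding [24], on an enlarged space $\mu_n$ consists of the points of a unit Poisson measure on $[0,1]^2\times\mathbb R_+$ that lie below $nY_n\lambda$. Truncating $Y_n$ at $Y\pm n^{-\delta_0}$ preserves predictability and changes the data with probability $o(1)$. We may thus assume that $|Y_n-Y|\le n^{-\delta_0}$.

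Set
$$\Lambda^2=\tfrac{\alpha}{3}\log n,\qquad\rho=\lambda_0^2/\sigma_n^2 .$$
Since $\log\rho\sim\frac12\log n$, Corollary 1 gives (11). Introduce the coordinates
$$S=a_1(t-t_0)+a_2(x-x_0),\qquad D=a_1(t-t_0)-a_2(x-x_0).$$
In them, boundaries of lower layers are graphs of $1$-Lipschitz functions of $D$. Let $\vartheta=\lambda_0+\sigma_nr$ with $r=O(\Lambda)$. Let $\hat H$ and $H_0$ describe the boundaries of $\hat A=\{\hat\lambda_n>\vartheta\}$ and $A_0=\{\lambda>\vartheta\}$. In a fixed small neighborhood of $z_0$ we have $|H_0'|\le1/2$ and $|\lambda-\vartheta|\ge|S-H_0(D)|/2$.

*Step 1: a preliminary bound.* Let $b=C_1n^{-1/4}(\log n)^{3/8}$. By Lemma 1, with probability $1-O(n^{-5})$,
$$\sup_A|\bar\mu(A\cap Q)|\le C\sqrt{n|Q|}\,(\log n)^{3/4} \tag{19}$$
for the unit square and for all squares $Q$ of a grid of side $b$. Comparing $\hat A$ with $A_0$ in (1) gives
$$\int_{\hat A\triangle A_0}|\lambda-\vartheta|\le Cb^2/C_1^2 .$$
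In the neighborhood, the Lipschitz function $\hat H-H_0$ therefore tends uniformly to zero. It exceeds $b$ in absolute value on a set of length at most $C/C_1^2$.

Suppose that $\hat H-H_0>10b$ at a point close to $D=0$. For large $C_1$, the surrounding interval $I$ on which $\hat H-H_0>b$ lies inside the neighborhood, and $|I|\ge12b$. Replace $\hat H$ on $I$ by the $1$-Lipschitz function
$$H_0+\big(b-\tfrac12\operatorname{dist}(D,\partial I)\big)_+ .$$
This removes from $\hat A$ a region $\mathcal R$ on which $\lambda\le\vartheta$. On at least half of $\mathcal R$ we have $\vartheta-\lambda\ge b/4$, and $\mathcal R$ meets at most $C|\mathcal R|/b^2$ grid squares. Optimality and (19) give
$$cnb|\mathcal R|\le\bar\mu(\mathcal R)\le C|\mathcal R|\,b^{-1}\sqrt n(\log n)^{3/4},$$
which is false for large $C_1$. Negative excursions are treated in the same way. Thus $|\hat H-H_0|\le10b$ near $D=0$.

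*Step 2: rescaling.* Put
$$s=\frac{D}{\sigma_n\Lambda},\qquad y=\frac{S}{\sigma_n}+r .$$
Then $\hat H$ becomes a $\Lambda$-Lipschitz path $h$. By Step 1, $|h|\le C_0\Lambda$ for $|s|\le\Lambda$, where $C_0$ does not depend on $r$.

The region $|s|\le\Lambda$, $|y|\le\Lambda^2$ lies in a square $Q_n$ of side $n^{-1/4}\log n$ centered at $z_0$. On $Q_n$, for some $\delta\in(0,1/4)$,
$$Y_n=Y(z_0)+O(n^{-\delta}),\qquad\lambda-\vartheta=-\sigma_ny+O(n^{-1/2}\log^2n).$$
Let $\Pi$ consist of the embedded points below $nY(z_0)\lambda_0$, extended independently to the plane. Its intensity in the new coordinates is
$$\frac{nY(z_0)\lambda_0\sigma_n^2\Lambda}{2a_1a_2}=\rho,$$
by the definition of $\sigma_n$.

On $Q_n$, the processes $\mu_n$ and $\Pi$ differ by two marked point processes with intensities $O(n^{1-\delta})$. By Lemma 1, their compensated counts differ by $o(\sqrt\rho)$, uniformly over lower layers, with probability $1-O(n^{-5})$.

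Expression (1) equals $\bar\mu(A)+n\int_A(\lambda-\vartheta)Y_n$. Divide it by $\sqrt\rho$ and use $\sqrt\rho\,\sigma_n=\lambda_0$. For modifications of the boundary inside the region, it becomes
$$\xi(h)-\tfrac12\int h^2+\text{constant}+o(1),$$
uniformly. Hence $h$ is an $o(1)$-maximizer, and Proposition 3 gives $h(0)\to Z$ in distribution.

The point $z_0$ has coordinates $(0,r)$. Therefore, on the events above,
$$h(0)>r\ \Longrightarrow\ \frac{\hat\lambda_n(z_0)-\lambda_0}{\sigma_n}>r\ \Longrightarrow\ h(0)\ge r. \tag{20}$$
Taking $r$ to be a continuity point of the law of $Z$ proves the theorem. □

## 4. Applications

Let $z_1,\dots,z_n$ be independent observations with a bounded density $f\in\mathcal M$. The bivariate Grenander estimator $\hat f_n$ maximizes the likelihood among densities in $\mathcal M$. Call $z\in(0,1)^2$ *regular* if $f$ is $C^2$ near $z$ and both partial derivatives are negative at $z$. Put
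$$\sigma_n(z)=\Big(\frac{f\,\partial_tf\,\partial_xf}{n}(z)\Big)^{1/4}\Big(\frac{12}{\alpha\log n}\Big)^{1/8}.$$

**Theorem 4.** *At every regular point $z$, the variable $(\hat f_n(z)-f(z))/\sigma_n(z)$ converges in distribution to $Z$. For large $n$, its third absolute moment is bounded uniformly on compact sets of regular points.*

*Proof.* The estimator is $\hat\lambda_n$ with $Y_n=1$ and $\mu_n=\sum_i\delta_{z_i}$, since the unconstrained maximizer integrates to one. Couple the sample with a Poisson process of intensity $nf$ by adding or removing observations. With probability $1-O(n^{-5})$, this affects $O(\sqrt{n\log n})$ points in total. It affects at most a power of $\log n$ points in each of the small squares used in Section 3.6. Thus (19) and the approximation on $Q_n$ remain valid, and the proof of Theorem 3 applies.

By (20), Lemma 7, and Proposition 1, the normalized error exceeds $r$ in absolute value with probability at most $Cr^{-4}$ for $1\le r\le2C_0\Lambda$. At $r=2C_0\Lambda$ this probability is $O(n^{-5})$. Monotonicity gives the deterministic bound $\hat f_n(t,x)\le1/(tx)$. These estimates are uniform on compact sets of regular points, and they imply the moment bound. □

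For a set $K$, define the squared Kakutani–Hellinger distance on $K$ by
$$h_K^2(\hat f_n,f)=\frac12\int_K\Big(\sqrt{\hat f_n}-\sqrt f\Big)^2 .$$

**Theorem 5.** *If $K$ is a compact set of regular points, then*
$$n^{1/2}(\log n)^{1/4}\,\mathsf Eh_K^2(\hat f_n,f)\ \longrightarrow\ \frac{\mathsf EZ^2}{8}\Big(\frac{12}{\alpha}\Big)^{1/4}\int_K\Big(\frac{\partial_tf\,\partial_xf}{f}\Big)^{1/2},$$
*where $0<\mathsf EZ^2<\infty$.*

*Proof.* We have
$$\Big(\sqrt{\hat f_n}-\sqrt f\Big)^2=\frac{(\hat f_n-f)^2}{\big(\sqrt{\hat f_n}+\sqrt f\big)^2}\le\frac{(\hat f_n-f)^2}{f}.$$
By Theorem 4, the expectation of the left side at $z$, divided by $\sigma_n(z)^2$, converges to $\mathsf EZ^2/(4f(z))$ and is bounded on $K$. Apply dominated convergence. □

**Remark 2.** Gao and Wellner [6] bound the squared Hellinger error over the whole square by $O_P(n^{-1/2}\log^2n)$, for every bounded $f\in\mathcal M$. Theorem 5 shows that on compact regular regions of positive area the exact order of the risk is $n^{-1/2}(\log n)^{-1/4}$. It concerns a fixed density and makes no claim of uniformity over $\mathcal M$.

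## 5. Conclusions

For an intensity that is monotone in time and in a real mark, we have found the rate and the limit law of the maximum likelihood estimator at smooth interior points with nonzero partial derivatives, when the exposure converges uniformly at a polynomial rate. The local parameters enter only through a scale factor. The critical entropy, which causes a logarithmic loss in chaining bounds, produces a logarithmic gain in the actual error at such points.

Several questions remain. The constant $\alpha$ and the law of $Z$ are limits of explicit finite-dimensional Brownian optimization problems, but we have no closed form for either, and we give no rate of convergence to $Z$. Extending Theorem 5 to the whole square requires an analysis of the boundary. Points with a vanishing partial derivative and marks of higher dimension are also not covered.
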